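# Choosing the Hierarchy for Hierarchical Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract** Hierarchical fusion (h-fusion) minimizes a labeling energy by running graph cuts along a tree of labels. The tree is an input, and it must form an *h-metric* with the smoothness cost $V$. We ask which tree to use, for energies with $k$ labels and no label costs. For an arbitrary matrix $V$, we decide in polynomial time whether any tree is admissible. For semi-metric $V$, we give the exact worst-case ratio of h-fusion on every admissible tree, and show that two pixels attain it. For such $V$, a tree within a factor $4(k-1)$ of the best can be found in polynomial time. Yet even for metrics, it is NP-hard to come within $2^{\log^{1-\epsilon}k}$ for any fixed $\epsilon>0$. Finally, if the fusion steps may use a surrogate for $V$, the best admissible tree can be matched within a factor 16. For a metric of aspect ratio $\Delta$, given an admissible binary tree of height $d$, a random surrogate achieves expected ratio $O(1+\log(d+1)\log\Delta)$.

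**Keywords** Energy minimization · Hierarchical models · Graph cuts · Approximation bounds · Computational complexity.

## 1 Introduction

Graph cut algorithms usually come with a condition that can be read off the smoothness cost. For α-expansion one checks the triangle inequality. The h-fusion algorithm of Delong et al. (2012) is different, because both its condition and its guarantee refer to a *pair*: a cost $V$ and a tree $\pi$ on the labels. They observe that different trees give very different bounds for the same $V$, and that their examples point to an optimal tree for each cost. They then take the tree as given.

In practice the cost often comes first. It may be learned, or derived from the geometry of the labels, and nothing says how the labels should be grouped. Three questions arise. Is there any tree on which h-fusion can run? How good is a given tree? Can we find the best one?

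The first two questions turn out to have exact, efficiently computable answers. The third is intractable even approximately. Its difficulty lies in the h-metric condition itself, and it largely disappears once we let the algorithm modify $V$.

## 2 Review of Related Work

We consider a set $\mathcal P$ of pixels, a set $\mathcal L$ of $k\ge2$ labels, and energies

$$E(f)=\sum_{p\in\mathcal P}D_p(f_p)+\sum_{pq\in\mathcal N}w_{pq}V(f_p,f_q),\qquad D_p\ge0,\ w_{pq}\ge0. \tag{1}$$

We write $D(f)$ for the first sum and $f^*$ for a global minimum.

**Definition 1** A cost $V$ is a *semi-metric* if it is symmetric, zero on the diagonal and positive elsewhere. It is a *metric* if it also obeys the triangle inequality. Its *aspect ratio* $\Delta$ is its largest entry divided by its smallest positive entry.

For metrics, α-expansion has ratio at most $2\Delta$ (Boykov et al., 2001). Ratio $O(\log k)$ follows from random tree embeddings (Kleinberg and Tardos, 2002; Fakcharoenphol et al., 2004). Kumar and Koller (2009) obtain the latter bound by fusing along random trees, and Delong et al. (2012) extend fusion to all h-metrics. Veksler (2015) proves a bound $O(\log k)$ for Potts costs using only $k-1$ binary fusions. Kumar and Dokania (2016) match the bounds of a different family of moves to those of LP rounding schemes. To our knowledge, the exact ratio of h-fusion as a function of $(V,\pi)$ has not been determined, nor has the complexity of choosing $\pi$.

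The h-metric inequality is a non-strict form of the split condition of Buneman (1971). A matrix has only linearly many strict splits, but it can have exponentially many non-strict ones, as the Potts cost does. The closest recognition result we know is by Schlesinger (2007), who decides whether an energy becomes submodular after its labels are reordered.

**Our contributions** For energies of the form (1),

a) we give the exact ratio of h-fusion for every semi-metric and every admissible tree (Theorem 2),

b) we recognize in polynomial time the matrices that have an admissible tree (Theorem 3),

c) we show that the best tree for a semi-metric can be approximated within $4(k-1)$, but not within $2^{\log^{1-\epsilon}k}$ unless P = NP (Theorems 4 and 5), and

d) we show how surrogate costs avoid this hardness, and how they exploit a shallow hierarchy when $V$ is a metric (Theorem 6).

Section 3 recalls h-fusion. Sections 4, 5 and 6 treat the evaluation, existence and choice of a tree. Section 7 lists what remains open. The two longer proofs are in the appendices.

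## 3 Review of h-Fusion

The leaves of a tree $\pi$ are the labels, and every internal node has at least two children. Node $i$ has parent $\pi(i)$, children $\mathcal I(i)$, and label set $\mathcal L_i$. We write lca for the lowest common ancestor.

**Definition 2** A nonempty proper subset $A$ of $X\subseteq\mathcal L$ is a *split* of $X$ if

$$V(a,a')+V(b,b')\le V(a,b')+V(b,a')\qquad\forall\,a,a'\in A,\ \ b,b'\in X\setminus A. \tag{2}$$

A tree is *admissible* if $\mathcal L_i$ is a split of $\mathcal L_{\pi(i)}$ for every non-root node $i$.

Admissibility says exactly that $(V,\pi)$ is an h-metric. The complement of a split is a split. For a semi-metric, the flat tree is admissible if and only if $V$ is a metric.

A *run* of h-fusion computes a labeling $\hat f^j$ at each node $j$. At a leaf $\ell$ it is constantly $\ell$. At an internal node, each pixel takes its label from one of the child labelings, and the result is a local minimum for α-expansion over the children. That is, no set of pixels can lower $E$ by switching to a single child labeling $\hat f^i$. The output $\hat f$ is the labeling at the root. Since α-expansion starts from an arbitrary labeling, any such local minimum may occur.

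**Definition 3** For a semi-metric $V$ and an admissible $\pi$, let $\rho(V,\pi)$ be the least number such that $E(\hat f)\le\rho(V,\pi)E(f^*)$ for all energies (1) and all runs. Let $\rho^*(V)$ be its minimum over admissible trees.

For an internal node $j$, let $V_j^{\max}$ be the largest cost within $\mathcal L_j$, and $V_j^{\min}$ the smallest cost between labels in different children of $j$. Put $\sigma_\ell=0$ at leaves, and

$$\sigma_j=V_j^{\max}+\max_{i\in\mathcal I(j)}\sigma_i,\qquad c=\max_j\frac{\sigma_j}{V_j^{\min}},\qquad s=\max_j\frac{V_j^{\max}}{V_j^{\min}}.$$

We call $s$ the *spread* of the tree.

**Theorem 1 (Delong et al. (2012))** *If $V$ is a semi-metric and $\pi$ is admissible, then $\rho(V,\pi)\le2c$.*

## 4 The Exact Ratio of a Tree

At each pixel, a run is a tournament among the labels. The correct label can lose to a slightly worse one, which later loses to a still worse one. The ratio is determined by how far such losses can lead.

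**Definition 4** For labels $a\ne b$, let $j=\mathrm{lca}(a,b)$. Let $A\ni a$ and $B\ni b$ be the label sets of the children of $j$ that contain them. Define

$$\delta(a,b)=\max_{v\in\mathcal L_j\setminus A}\big[V(a,v)-V(b,v)\big],$$

$$\tau(a,b)=\max\Big\{V(a,b),\ \max_{u,v\in\mathcal L_j\setminus(A\cup B)}\big[V(a,v)+V(u,b)-V(u,v)\big]\Big\}.$$

A *climb* from $\alpha$ to $a$ is a sequence $\alpha=a_0,\dots,a_m=a$, with $m\ge0$, in which $\mathrm{lca}(\alpha,a_t)$ rises strictly with $t$. Its length is $\sum_t\delta(a_{t-1},a_t)$. Let $\Lambda(\alpha,a)$ be the length of the longest such climb.

For labels $\alpha\neq\beta$, lying in children $A$ and $B$ of their lca, the *detour* is

$$R(\alpha,\beta)=\max_{a\in A,\ b\in B}\big[\Lambda(\alpha,a)+\tau(a,b)+\Lambda(\beta,b)\big].$$

Set $R(\alpha,\alpha)=0$.

Taking $v=b$ shows that $\delta(a,b)\ge V(a,b)$. For a metric, equality holds, and the inner maximum in $\tau$ is attained with $u=v$. The detour is then the longest walk that climbs from $\alpha$, possibly visits one label in a third child, and descends to $\beta$.

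**Theorem 2** *Let $V$ be a semi-metric and $\pi$ admissible. Every run satisfies*

$$E(\hat f)\le D(f)+\sum_{pq\in\mathcal N}w_{pq}R(f_p,f_q)\qquad\text{for all labelings } f, \tag{3}$$

*and*

$$\rho(V,\pi)=\max_{\alpha\ne\beta}\frac{R(\alpha,\beta)}{V(\alpha,\beta)}. \tag{4}$$

*The ratio is attained by an energy on two pixels. It can be computed with $O(k^4)$ arithmetic operations.*

*Proof* See Appendix A. ■

**Example 1** On the flat tree, (4) gives the exact ratio of α-expansion for every metric:

$$\max_{\alpha\neq\beta,\ \gamma}\frac{V(\alpha,\gamma)+V(\gamma,\beta)}{V(\alpha,\beta)}.$$

Table 1 lists other cases. The *chain* has internal nodes $\{1,\dots,t\}$, and fusing along it is one sweep of α-expansion. The second row shows that the logarithmic bound of Veksler (2015) is tight. The last shows that Theorem 1 can be loose by a factor of order $k$.

**Table 1** The earlier bound and the exact ratio, for $k\ge3$.

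| cost | tree | bound $2c$ | exact $\rho$ |
|---|---|---|---|
| Potts | flat | $2$ | $2$ |
| Potts | complete binary | $2\log_2k$ | $2\log_2k-1$ |
| Potts | chain | $2k-2$ | $k-1$ |
| linear | flat | $2k-2$ | $2k-3$ |
| linear | chain | $k(k-1)$ | $2k-3$ |

**Corollary 1** *For a semi-metric and an admissible tree of height $h$,*

$$s/2\ \le\ \rho(V,\pi)\ \le\ 2c\ \le\ 2hs.$$

*Proof* Let $j=\mathrm{lca}(\alpha,\beta)$. Each step of a climb costs at most $V^{\max}$ at a different node below $j$, and $\tau\le2V_j^{\max}$. So $R(\alpha,\beta)\le2\sigma_j\le2hV_j^{\max}$, which gives the upper bounds.

For the lower bound, fix $j$, and let $\alpha\in A$ and $\beta\in B$ attain $V_j^{\min}$. Write $R=R(\alpha,\beta)$. Definition 4 gives

- $R\ge V(x,\beta)$ for $x\in\mathcal L_j\setminus B$,
- $R\ge V(\alpha,y)$ for $y\in\mathcal L_j\setminus A$,
- $R\ge V(x,y)$ for $x\in A$ and $y\in B$.

If $x,y\in\mathcal L_j\setminus B$, then (2) for the split $B$ gives $V(x,y)\le V(x,\beta)+V(\beta,y)\le2R$. The same bound holds if $x,y\notin A$. Every other pair has one label in $A$ and one in $B$. Hence $V_j^{\max}\le2R$. ■

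## 5 Recognizing h-Metrics

In this section $V$ is an arbitrary matrix, not necessarily symmetric or zero on the diagonal.

**Example 2** The truncated quadratic cost $\min\{(a-b)^2,T\}$ is in general not a metric, but the chain is admissible for it. The squared distance on a cycle of five labels has no split, and so no admissible tree.

Condition (2) involves four labels at a time, so finding a split is on its face a 4-SAT problem. The next lemma shows that after fixing four labels, the clauses on two variables imply all the others.

**Lemma 1** *Given $X\subseteq\mathcal L$ and a list of pairs that must not be separated, we can find a split of $X$ that respects the list, or report that none exists, with $O(k^7)$ arithmetic operations.*

*Proof* In an instance of (2), call $(a,b)$ the *rows* and $(a',b')$ the *columns*. Suppose $A$ is a solution, with $B=X\setminus A$. Fix any label $a_0$. By complementing we may assume $a_0\in A$. Guess $b_0\in B$, and put $\phi(y)=V(a_0,y)-V(b_0,y)$.

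With rows $(a_0,b_0)$, condition (2) says $\phi(a')\le\phi(b')$ for all $a'\in A$ and $b'\in B$. If all these inequalities are strict, then $A$ is a sublevel set of $\phi$, and we test each sublevel set directly. Otherwise guess $a_1\in A$ and $b_1\in B$ with $\phi(a_1)=\phi(b_1)$. Define

$$W(x,y)=V(x,y)-V(a_0,y)-V(x,a_1)+V(a_0,a_1).$$

Replacing $V$ by $W$ does not change (2). Row $a_0$ and column $a_1$ of $W$ vanish, and $W(b_0,b_1)=0$.

*Forced labels.* Apply (2) to a label $x$ and three of the four guessed labels. It gives $W(b_0,x)\ge0$ and $W(x,b_1)\ge0$ for $x\in A$, and the reverse inequalities for $x\in B$. So the side of $x$ is forced unless

$$W(b_0,x)=W(x,b_1)=0. \tag{5}$$

Call $x$ *free* if it satisfies (5) and is not one of the four guessed labels. Fix the sides of all other labels, and reject the guess if they conflict.

*The 2-SAT formula.* Each quadruple that violates (2) gives a clause forbidding "$a,a'\in A$ and $b,b'\in B$". Keep only the clauses in which at most two of the four positions hold free labels. Add an equivalence for each listed pair. This is a 2-SAT formula, and it is satisfiable if the guess is correct. We show that any solution is a split.

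Let $x,y$ be free, possibly equal. Take rows $(x,b_0)$ if $x\in A$, and $(a_0,x)$ if $x\in B$. Take columns $(y,b_1)$ if $y\in A$, and $(a_1,y)$ if $y\in B$. This instance of (2) has two free positions, so it holds. By (5) its other three entries vanish. Therefore

$$W(x,y)\le0\ \text{ if $x,y$ are on the same side},\qquad W(x,y)\ge0\ \text{ otherwise}. \tag{6}$$

Now take an instance of (2) with at least three free positions. Either both columns or both rows are free. Suppose the columns $a',b'$ are free. We claim that

$$W(a,a')\le W(a,b')\qquad\text{and}\qquad W(b,b')\le W(b,a').$$

If $a$ is free, the first inequality follows from (6). If not, it is the instance with rows $(a,b_0)$ and columns $(a',b')$, which has only two free positions. The second follows in the same way, using rows $(a_0,b)$. Adding the two gives (2). If instead both rows are free, the same argument applies with columns $a_1,b_1$ in place of rows $a_0,b_0$.

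There are $O(k^3)$ guesses. Each formula has $O(k^4)$ clauses and is solved in linear time (Aspvall et al., 1979). ■

It remains to see that choosing a split never leads to a dead end.

```
BUILDTREE(X)
1  if |X| = 1 return a leaf
2  A := any split of X                  // Lemma 1
3  if there is none, report failure
4  return a node with children BUILDTREE(A), BUILDTREE(X \ A)
```

**Theorem 3** *For any $k\times k$ matrix $V$, BuildTree$(\mathcal L)$ returns an admissible binary tree if any admissible tree exists, and reports failure otherwise. It uses $O(k^8)$ arithmetic operations.*

*Proof* Any tree returned is admissible. Conversely, let $\pi$ be admissible and $|X|\ge2$. Let $j$ be the lowest node with $X\subseteq\mathcal L_j$, and let $i$ be a child of $j$ whose labels meet $X$. Then $X\cap\mathcal L_i$ is a split of $X$. So line 3 never reports failure. There are at most $k-1$ calls to Lemma 1. ■

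## 6 Choosing the Best Tree

### 6.1 An approximation

**Theorem 4** *Let $V$ be a semi-metric that has an admissible tree. In polynomial time we can find an admissible tree $\pi$ of minimum spread. It satisfies $s\le2\rho^*(V)$ and $\rho(V,\pi)\le4(k-1)\rho^*(V)$.*

*Proof* Given $t$, run BuildTree with the following list at each set $X$: all pairs whose cost is below $1/t$ times the largest cost in $X$. Any tree returned has spread at most $t$.

Suppose some admissible tree has spread at most $t$. The split exhibited in the proof of Theorem 3 separates only pairs of cost at least $V_j^{\min}\ge V_j^{\max}/t$. It therefore respects the list, and the algorithm succeeds.

The minimum spread is a ratio of two entries of $V$, so we can try all candidates for $t$. Both inequalities follow from Corollary 1, since $h\le k-1$. ■

### 6.2 Hardness

Spread ignores the height of the tree, and controlling the height is the hard part. A group of labels that lies between two others cannot be split off until one of those two has gone. The order of removal thus obeys AND/OR precedence constraints, which are a known source of hardness in assembly sequencing (Goldwasser and Motwani, 1997).

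**Theorem 5** *For every fixed $\epsilon>0$, it is NP-hard to approximate $\rho^*(V)$ within a factor $2^{\log^{1-\epsilon}k}$, even when $V$ is a metric. The same holds for the minimum of $c$ over admissible trees.*

*Proof* See Appendix B. ■

Both $\rho(V,\pi)$ and $c$ are computable for a given tree. So it is equally hard to *find* a tree within this factor of the best.

### 6.3 Changing the cost

Following Kumar and Koller (2009), we may run h-fusion with a *surrogate* $\tilde V\ge V$ and evaluate the output under the true energy $E$.

Call $\tilde V$ *dyadic* if it is an ultrametric whose positive values are powers of two. Its closed balls form a tree $\tilde\pi$. At each node, all costs between different children are equal and are the largest there, so $\tilde\pi$ is admissible. Also $\sigma_j\le2\tilde V_j^{\max}$, so every detour is at most $4\tilde V$. Since $V\le\tilde V$, inequality (3) shows that every run on $(\tilde V,\tilde\pi)$ satisfies

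$$E(\hat f)\le D(f^*)+4\sum_{pq\in\mathcal N}w_{pq}\tilde V(f_p^*,f_q^*). \tag{7}$$

**Theorem 6** (a) *Let $V$ be a semi-metric that has an admissible tree. In polynomial time we can compute a dyadic surrogate for which $E(\hat f)\le16\rho^*(V)E(f^*)$.*

(b) *Let $V$ be a metric, given with an admissible binary tree of height $d$. We can efficiently sample a dyadic surrogate for which*

$$\mathbb E\,[E(\hat f)]\le\big(96+64\ln(d+1)\log_2\Delta\big)\,E(f^*).$$

*Proof* (a) Take the tree of Theorem 4. For $a\neq b$, let $\tilde V(a,b)$ be the least power of two that is at least $V^{\max}_{\mathrm{lca}(a,b)}$. This is dyadic, and $V\le\tilde V\le2sV\le4\rho^*V$. Apply (7).

(b) At an internal node $j$ with children $A$ and $B$, let $(a_0,b_0)\in A\times B$ be a closest pair. Call $o_j=a_0$ the *portal* of $j$. For $a\in A$ and $b\in B$, condition (2) gives

$$V(a,a_0)+V(b_0,b)\le V(a,b)+V(b_0,a_0)\le2V(a,b).$$

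Hence both $a$ and $b$ lie within $3V(a,b)$ of $o_j$.

We now grow balls with exponential radii, as in Bartal (1996), but each label considers only the portals of its own ancestors. Put $\lambda=\ln(d+1)$. For each power of two $r$ below the largest cost, give each internal node $j$ an independent radius $r_j\in[r/4,r/2]$ with density proportional to $e^{-4\lambda x/r}$. Assign each label to its highest ancestor $j$ whose portal is within $r_j$ of it. Unassigned labels become singletons. This partitions $\mathcal L$ into parts of diameter at most $r$.

Suppose $r\ge12V(a,b)$. The ball of $\mathrm{lca}(a,b)$ then contains both labels. So they are separated only if the highest common ancestor whose ball contains one of them misses the other.

On $[r/4,r/2]$, the density of $r_j$ at $x$ equals $\frac{4\lambda}{r}\big(\Pr[r_j\ge x]+\frac1d\big)$. The distances from $o_j$ to $a$ and $b$ differ by at most $V(a,b)$. So if ball $j$ contains at least one of the two with probability $q_j$, it contains exactly one with probability at most $\frac{4\lambda}{r}V(a,b)(q_j+\frac1d)$. Multiply by the probability that no higher ball contains either label, and sum over the at most $d$ common ancestors. The terms in $q_j$ sum to at most 1, as do the terms in $1/d$. The separation probability is therefore at most $8\lambda V(a,b)/r$.

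Let $\tilde V(a,b)$ be twice the largest $r$ at which $a$ and $b$ are separated. This is a dyadic surrogate. Scales below the smallest cost give only singletons and need not be sampled. At most $\log_2\Delta$ scales satisfy $r\ge12V(a,b)$, so

$$\mathbb E\,\tilde V(a,b)\le(24+16\lambda\log_2\Delta)\,V(a,b).$$

Apply (7). ■

Part (b) also covers non-binary trees. Splitting off children one at a time keeps a tree admissible, and replaces a node with $m$ children by $m-1$ levels. For a balanced binary hierarchy with $\Delta$ polylogarithmic in $k$, the bound is $O((\log\log k)^2)$. The general bounds for such metrics are $O(\log k)$ and $2\Delta$.

## 7 Discussion

**The price of admissibility** The metrics of Appendix B have an admissible tree of spread at most 2. The surrogate of Theorem 6(a) therefore achieves ratio 16 on them, while $\rho^*$ grows polynomially with $k$. An admissible tree can thus be much more useful as a guide for building a surrogate than as the order in which to fuse.

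**Label costs** We have not analyzed label costs. Costs on single labels are hierarchical for every tree, so Theorem 3 still decides whether h-fusion applies. Costs on overlapping subsets can force nodes with many children, and we have not settled recognition in that case.

**Improving the bounds** A gap remains between Theorems 4 and 5. We also do not know whether the product of logarithms in Theorem 6(b) can be replaced by their sum.

## References

B. Aspvall, M. F. Plass, and R. E. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters*, 8(3):121–123, 1979.

Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *FOCS*, 1996.

Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE TPAMI*, 23(11):1222–1239, 2001.

P. Buneman. The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*. Edinburgh University Press, 1971.

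A. Delong, L. Gorelick, O. Veksler, and Y. Boykov. Minimizing energies with hierarchical costs. *IJCV*, 100(1):38–58, 2012.

I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 89(5):247–254, 2004.

J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3):485–497, 2004.

M. Goldwasser and R. Motwani. Intractability of assembly sequencing: unit disks in the plane. In *WADS*, 1997.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49(5), 2002.

M. P. Kumar and P. K. Dokania. Rounding-based moves for semi-metric labeling. *Journal of Machine Learning Research*, 17, 2016.

M. P. Kumar and D. Koller. MAP estimation of semi-metric MRFs via hierarchical graph cuts. In *UAI*, 2009.

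D. Schlesinger. Exact solution of permuted submodular MinSum problems. In *EMMCVPR*, 2007.

O. Veksler. Efficient parallel optimization for Potts energy with hierarchical fusion. In *CVPR*, 2015.

## A (Proof of Theorem 2)

**Part 1. The upper bound**

We use the same test moves as Delong et al. (2012), but keep the terms that their analysis discards. Fix a labeling $f$. For each non-root node $i$, obtain $g^i$ from $\hat f^{\pi(i)}$ by switching the pixels with $f_p\in\mathcal L_i$ to $\hat f^i$. Local optimality gives

$$0\le\sum_i\big[E(g^i)-E(\hat f^{\pi(i)})\big]. \tag{8}$$

The data terms telescope to $D(f)-D(\hat f)$.

Consider an edge $pq$ with $f_p=\alpha$ and $f_q=\beta$. Write $u_i=\hat f_p^i$, $v_i=\hat f_q^i$ and $j=\mathrm{lca}(\alpha,\beta)$. We omit the factor $w_{pq}$. The nodes containing both labels contribute a telescoping sum, equal to $V(u_j,v_j)-V(\hat f_p,\hat f_q)$. If $\alpha=\beta$, then $V(u_j,v_j)=0$ and no other node contributes.

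Otherwise let $A\ni\alpha$ and $B\ni\beta$ be the children of $j$, and put $a=u_A$ and $b=v_B$. Adding the contributions of $A$ and $B$ to $V(u_j,v_j)$ gives

$$V(a,v_j)+V(u_j,b)-V(u_j,v_j). \tag{9}$$

This is at most $\tau(a,b)$, by three cases.

1. If $u_j\in A$ then $u_j=a$, and if $v_j\in B$ then $v_j=b$. Either way (9) equals $V(a,b)$.
2. Otherwise, if $v_j\in A$ or $u_j\in B$, then (2) for the split $A$ or $B$, respectively, shows that (9) is at most $V(a,b)$.
3. Otherwise $u_j,v_j\notin A\cup B$, and (9) is one of the terms defining $\tau(a,b)$.

A node $i$ that contains $\alpha$ and lies strictly below $A$ contributes

$$V(u_i,v_{\pi(i)})-V(u_{\pi(i)},v_{\pi(i)}).$$

This vanishes if $u_{\pi(i)}=u_i$. If not, then $u_{\pi(i)}\notin\mathcal L_i$, and the contribution is at most $\delta(u_i,u_{\pi(i)})$. When $v_{\pi(i)}\notin\mathcal L_i$, this holds by definition. When $v_{\pi(i)}\in\mathcal L_i$, apply (2) with both outside labels equal to $u_{\pi(i)}$, which bounds the contribution by $V(u_i,u_{\pi(i)})$.

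The distinct values of $u_i$ along this path form a climb from $\alpha$ to $a$. So these nodes contribute at most $\Lambda(\alpha,a)$. Symmetrically, the nodes below $B$ contribute at most $\Lambda(\beta,b)$.

In total the edge contributes at most $R(\alpha,\beta)-V(\hat f_p,\hat f_q)$ to (8), which proves (3). Since $R\ge V$ and $D\ge0$, the right side of (4) is an upper bound on $\rho$.

**Part 2. Two pixels attain it**

Fix $\alpha\ne\beta$, with $j,A,B$ as above. Choose climbs $\alpha=a_0,\dots,a_m=a$ and $\beta=b_0,\dots,b_{m'}=b$ that attain $R(\alpha,\beta)$. Take two pixels $p,q$ joined by an edge of weight 1. We first specify the winners $u_i$ for $p$ and $v_i$ for $q$.

- At each node $i$ on the path from $\alpha$ to $A$, let $u_i$ be the last $a_t$ that lies in $\mathcal L_i$.
- At $\mathrm{lca}(\alpha,a_t)$, for $t\geq 1$, let the winner for $q$ be a label attaining the maximum in $\delta(a_{t-1},a_t)$.
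- Do the same on the path from $\beta$ to $B$, with the pixels exchanged.
- At $j$ and all its ancestors, use $(u_j,v_j)=(a,b)$ if $\tau(a,b)=V(a,b)$. Otherwise use a pair attaining the inner maximum in $\tau(a,b)$.

Each prescribed winner is either inherited along one of the two paths, or comes from a subtree hanging off them. In the second case, let it win at every node of that subtree that contains it. For a given pixel these subtrees are disjoint, so the prescriptions are consistent. Complete both tournaments arbitrarily.

Next define the data costs of $p$:

$$D_p(a_0)=0,\qquad D_p(a_t)=D_p(a_{t-1})+\delta(a_{t-1},a_t),$$

$$D_p(u_j)=D_p(a)+V(a,v_j)-V(u_j,v_j).$$

The last increment is zero if $u_j=a$. Otherwise it is at least $V(a,u_j)$, because replacing $v_j$ by $u_j$ cannot increase the maximum in $\tau$.

Every other label loses exactly once in the tournament of $p$. Working from the root down, give it the cost of the label that beats it plus $M=2\max V$. Define $D_q$ symmetrically. All costs are nonnegative.

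We check local optimality for a move at node $\pi(i)$ to child $i$. If the move changes the label of $p$, there are two possibilities.

- The node $i$ contains $\alpha$ but not $\beta$. Then the data cost of $p$ falls by at most $M/2$, and switching $p$ alone leaves the energy unchanged.
- Otherwise the data cost of $p$ rises by $M$.

The same holds for $q$ with $\alpha$ and $\beta$ exchanged. The first possibility cannot hold for both pixels at once. A rise of $M$ is never outweighed, since the other data cost and the edge each save at most $M/2$. So the two tournaments form a run.

Its output has energy

$$D_p(u_j)+D_q(v_j)+V(u_j,v_j)=\Lambda(\alpha,a)+\Lambda(\beta,b)+\tau(a,b)=R(\alpha,\beta).$$

The labeling $(\alpha,\beta)$ has energy $V(\alpha,\beta)$. This proves (4).

Finally, each $\Lambda(\alpha,\cdot)$ is a longest-path computation in an acyclic graph on the labels. All values of $\delta$ and $\Lambda$ take $O(k^3)$ operations, and all values of $\tau$ and $R$ take $O(k^4)$. ■

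## B (Proof of Theorem 5)

Consider a monotone formula that is an AND of *clauses*, each an OR of *terms*, each a nonempty AND of variables. Let OPT be the least number of true variables that satisfies it. Dinur and Safra (2004) prove that, for every fixed $\epsilon>0$, approximating OPT within $2^{\log^{1-\epsilon}(\text{formula size})}$ is NP-hard.

Let the formula have $n$ variables and $M$ terms in total. By repeating terms, assume each clause has at least three. Put $N=2M+1$. We build a metric on polynomially many labels such that

$$\tfrac12N\cdot\mathrm{OPT}\ \le\ \rho^*(V)\ \le\ \min_\pi2c\ \le\ 16N\cdot\mathrm{OPT}. \tag{10}$$

This implies the theorem.

**The metric**

The *ordinary points* are an anchor $o$, $N$ copies of each variable, and, for each clause with $m$ terms, points $t_1,\dots,t_m$ and gates $g_1,\dots,g_m$. Indices are taken modulo $m$. There are also $Nn+3$ *guards*. The distances are:

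- **4** from $o$ to every $t_i$ and $g_i$; between $t_i$ and $g_i$; between $g_i$ and $g_{i-1}$; and from $t_i$ to every copy of a variable in its term;
- **8** from $o$ to every variable copy, and between $t_i$ and $g_{i-1}$;
- **7** between any two guards;
- **5** otherwise.

All distances lie in $[4,8]$, so this is a metric. Each point carries two *twin* labels at distance $\eta=1/(Nn)$. Labels at different points inherit the distance between the points.

Call $(x,y,x')$ a *blocking triple* if $V(x,y)=V(y,x')=4$ and $V(x,x')=8$. Going through the pairs at distance 8 shows that, up to reversal, the blocking triples are exactly

$$(x,t_i,o)\ \text{ for $x$ a copy of a variable of }t_i,\qquad(t_i,g_i,g_{i-1}),\qquad(t_i,o,g_{i-1}).$$

A point is *blocked* in a set $X$ of points if it is the middle of a blocking triple inside $X$.

We identify a set of points with the set of its labels, and use three facts.

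1. No split separates the middle of a blocking triple from both ends. Indeed, with the twins of the middle point as $a,a'$, condition (2) would read $\eta+8\le4+4$.
2. An unblocked point is a split of $X$, if $X$ has another point. The left side of (2) is at most $\eta+8\le9$. The right side is an integer, at least 8. If it equals 8, then $V(b,b')\le7$ because the point is unblocked.
3. No split has two ordinary points on one side and two guards on the other, since $4+7>5+5$.

**Part 1. The upper bound in (10)**

Take an optimal assignment. Split off points one at a time, in this order:

- all copies of the true variables;
- for each clause, one satisfied term $t_i$, followed by the gates $g_i,g_{i+1},\dots,g_{i-1}$;
- the anchor $o$.

Each point is unblocked when its turn comes. This takes at most $N\cdot\mathrm{OPT}+2M+1\le2N\cdot\mathrm{OPT}$ steps.

No blocking triple remains, so we can make all remaining points children of a single node. Finally, split each point into its twins. By fact 2 the tree is admissible. It has spread at most 2 and height at most $2N\cdot\mathrm{OPT}+2$. Corollary 1 gives $2c\le16N\cdot\mathrm{OPT}$.

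**Part 2. The lower bound in (10)**

Let $\pi$ be admissible. If two twins are separated at a node that contains a third label, then $s\ge4/\eta$. Corollary 1 then gives $\rho\ge2Nn\ge N\cdot\mathrm{OPT}$. So assume that every pair of twins is a node, and regard the points as leaves.

Walk down from the root, continuing while the current set $X$ contains a blocking triple and at least three guards. By fact 1, some child $K$ contains two ordinary points. By fact 3, $X\setminus K$ contains at most one guard. So $K$ contains two guards, and fact 3 shows that $X\setminus K$ contains at most one ordinary point. By fact 1, such a point is unblocked in $X$. Move to $K$.

Let the walk visit $X_0\supset X_1\supset\dots\supset X_T$. We claim that $T\ge N\cdot\mathrm{OPT}$. If the walk stops for lack of guards, then $T>Nn$, since each step removes at most one.

Otherwise no blocking triple remains in $X_T$. Fix a clause. Its triples $(t_i,o,g_{i-1})$ have been destroyed, so there is a first point removed among its terms, its gates and $o$. Until then $o$ and all its gates are blocked, so this point is a term. The term was unblocked while $o$ was still present. Hence every copy of each of its variables had already been removed.

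The variables whose copies were all removed therefore satisfy the formula. Each step removes at most one copy, so $T\ge N\cdot\mathrm{OPT}$, as claimed.

Choose $\alpha\in X_T$ and $\beta\in X_0\setminus X_1$. Picking one label from each of $X_{T-1}\setminus X_T,\ \dots,\ X_1\setminus X_2$ gives a climb from $\alpha$ with $T-1$ steps. Each step has length at least 4, and so does the final term $\tau$. Thus $R(\alpha,\beta)\ge4T$, while $V(\alpha,\beta)\le8$. Theorem 2 gives

$$\rho(V,\pi)\ge T/2\ge\tfrac12N\cdot\mathrm{OPT}.\qquad■$$
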